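\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Div}{Div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Polynomial Threshold Lower Bounds\\ for Sparse PCA and Other Gaussian Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
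\begin{document}
\maketitle

\begin{abstract}
We prove statistical versus computational trade-offs for tests that evaluate polynomials on the data and look at their signs. No convexity, margin or bound on the coefficients is assumed. The usual ``low-degree'' lower bounds control only the mean and variance of a polynomial, and it has been open whether they rule out such tests. We show that they do, with a polynomial loss in the degree, for \emph{every} testing problem whose null hypothesis is Gaussian. Along the way we show that matching $\tO(d^2/\eps^2)$ Gaussian moments fools every polynomial threshold function of degree $d$ up to error $\eps$, in any dimension. This is optimal up to logarithms; the previous bound was doubly exponential in $d$.

For Sparse PCA, with a $k$-sparse spike of strength $\lambda$ in dimension $p$, we determine the trade-off up to constants when $k$ is a small power of $p$. Tests whose monomials involve $D$ coordinates need $\Theta(k^2\log p/(\lambda^2D))$ samples. In particular, for constant $\lambda$ the statistically optimal sample size requires degree $\Omega(k)$. The general results rest on a dimension-free theorem about approximately inverting a polynomial together with its derivatives.
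\end{abstract}

\section{Introduction}

We first recall what kinds of evidence exist for gaps between statistical and computational sample sizes. We then introduce the class of tests studied here and our main example.

\subsection{Evidence for statistical vs.\ computational gaps}

Many inference problems can be solved from few samples by exhaustive search, but seem to need far more when time is limited. Proving this for all polynomial-time algorithms is out of reach. One therefore either reduces from a problem assumed to be hard, or proves an unconditional bound for a restricted class of algorithms.

The most widely used unconditional evidence comes from the \emph{low-degree method}~\cite{Hop18,KWB19,Wein25}, which grew out of Sum-of-Squares (SoS) lower bounds. One shows that the planted structure moves the mean of every low-degree polynomial by little, compared with its standard deviation under the null hypothesis. This is usually a short calculation, and it predicts the known algorithmic thresholds of many problems. However, conjectures that it implies hardness for all algorithms have counterexamples~\cite{BHJK25,Mao26}. This makes it important to know which algorithms the calculation provably excludes.

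\subsection{Polynomial threshold tests}

The most direct way to turn a polynomial $f$ into a test is to accept when $f\ge0$. Even this has not been known to be excluded by a low-degree bound; see~\cite{Wein25,DKLP25,HKK26}. The difficulty is that the typical value of a polynomial can be far below its standard deviation. For standard Gaussians, $x_1x_2\cdots x_d$ has variance $1$ and typical size $e^{-\Theta(d)}$. So the sign of $f$ may be decided at a scale that its mean and variance do not see.

Several special cases are known. Kunisky, Wein and Bandeira~\cite{KWB19} handle tests with a margin and a very small error probability. Diakonikolas, Kane, Liu and Pittas~\cite{DKLP25} prove a lower bound for general threshold tests in non-Gaussian component analysis. Hsieh et al.~\cite{HKK26} add noise to the planted distribution and, in the Gaussian setting, treat symmetric polynomials and constant-size subgraph statistics.

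The extreme case, in which the low moments of the two distributions agree exactly, is an old question in pseudorandomness: how many matching moments fool a polynomial threshold function of degree $d$? Degrees one and two were treated in~\cite{DGJSV10,DKN10}. For general $d$ and Gaussian inputs, Kane~\cite{Kane11} showed that $O_d(\eps^{-2^{O(d)}})$-wise independence suffices for error $\eps$. We know of no earlier dimension-free bound better than doubly exponential in $d$. Better generators are known~\cite{OST20,KM22}, but they add up many \emph{independent} moment-matching vectors, and a planted distribution need not have this form.

\subsection{Sparse PCA}

In Sparse PCA one must tell whether $n$ samples in $\R^p$ have covariance $I$ or $I+\lambda vv^T$, for an unknown $k$-sparse unit vector $v$. For constant $\lambda$ and $k\ll\sqrt p$, about $k\log p$ samples suffice, while the known efficient algorithms use about $k^2$.

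Berthet and Rigollet~\cite{BR13} related this gap to Planted Clique. Ma and Wigderson~\cite{MW15} proved it for the degree-4 SoS relaxation, and suggested that degree $\Omega(k)$ might be needed at the optimal sample size. Potechin and Rajendran~\cite{PR20} reached SoS degree $p^{\Omega(1)}$ when $n$ is polynomially below $k^2$. Ding, Kunisky, Wein and Bandeira~\cite{DKWB19} gave algorithms that interpolate between the two sample sizes, with low-degree bounds that match up to logarithms. These algorithms can be written as a single polynomial inequality (Proposition~\ref{prop:upper}). None of the unconditional bounds above says that a better inequality does not exist.

\subsection{Our contribution}

We prove three results.
\begin{enumerate}
\item For Sparse PCA with $k$ a small power of $p$, the interpolating algorithms are optimal up to constant factors among polynomial threshold tests (Theorem~\ref{thm:spca}). This holds even for arbitrary Boolean combinations of $p^{\Omega(1)}$ inequalities.
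\item For a Gaussian null and an \emph{arbitrary} alternative, a low-degree bound at degree $\tO(d^6)$ rules out all threshold tests of degree $d$ (Theorem~\ref{thm:transfer}). No noise is added and no symmetry is assumed, so sharp thresholds are preserved.
\item Matching $\tO(d^2/\eps^2)$ Gaussian moments fools threshold functions of degree $d$, and $\Omega(d^2/\eps^2)$ moments are needed (Theorem~\ref{thm:moments}).
\end{enumerate}
Threshold tests and SoS relaxations are different classes of algorithms. Our $\Omega(k)$ bound is the analogue for threshold tests of the suggestion in~\cite{MW15}; it is not an SoS lower bound. Also, all our proofs use that the null hypothesis is Gaussian.

All three proofs compare $f(x)$ with the length of the vector of all its rescaled derivatives at $x$. Comparing successive derivatives is an idea from the work on generators~\cite{Kane13,OST20,KM22}, also used in~\cite{DKLP25}. Our main new step is to show that this vector has an approximate inverse of low degree. The error of the inverse is itself a polynomial. It therefore certifies, at every point, how far the sign of $f$ can be from a fixed low-degree polynomial.

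\medskip\noindent{\bf Organization: }Section~\ref{sec:model} gives the definitions and Section~\ref{sec:results} the results. Section~\ref{sec:design} constructs the certificates, and Section~\ref{sec:proofs} derives the main theorems. The deferred proofs are in Sections~\ref{sec:inverse} and~\ref{sec:jets}. Section~\ref{sec:toolbox} collects the known facts we use, and Section~\ref{sec:conclusion} lists open problems.

\section{Formal description of the model and problem}\label{sec:model}

\paragraph{Notation:} We write $\gamma$ for the standard Gaussian measure on $\R^N$. For a vector or tensor, $|\cdot|$ is the Euclidean norm of its entries. For a function $h$, $\|h\|_q=(\E_\gamma|h|^q)^{1/q}$, and $\nabla^jh$ is the full tensor of its $j$-th partial derivatives. We set $\sign(0)=1$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tO$ hides factors polylogarithmic in its argument. No constant depends on $N$. Degrees $d$ are at least $1$, and accuracies $\eps,\delta$ lie in $(0,1/2)$.

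\subsection{The Sparse PCA detection problem}

The data is a matrix $X\in\R^{p\times n}$ whose columns are the samples and whose rows are the coordinates. Let $\Xi\in\R^{p\times n}$ and $g\in\R^n$ have independent standard Gaussian entries. Let $S$ be a uniformly random $k$-subset of $[p]$, and let $s_1,\dots,s_p$ be uniform signs, all independent. Put $v_i=s_i/\sqrt k$ for $i\in S$ and $v_i=0$ otherwise. The two hypotheses are
\begin{equation}\label{eq:model}
H_0:\ X=\Xi,\qquad\qquad H_1:\ X=\Xi+\sqrt\lambda\,vg^T .
\end{equation}

\subsection{Threshold tests and low-degree bounds}

\begin{definition}[tests]
An \emph{$(m,d)$-test} is a function $\phi=\Phi(\sign f_1,\dots,\sign f_m)$, where the $f_i$ are nonzero real polynomials of degree at most $d$ and $\Phi:\{\pm1\}^m\to\{0,1\}$ is arbitrary. A polynomial on $\R^{p\times n}$ has \emph{width} $D$ if each of its monomials involves at most $D$ rows. A test has width $D$ if all its polynomials do.
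\end{definition}

A polynomial of degree $d$ always has width $d$. The low-degree method bounds the following quantity.

\begin{definition}[advantage]
For a distribution $\nu$ on $\R^N$ with finite moments,
\[
\Adv_T(\nu)=\sup\{|\E_\nu h-\E_\gamma h|:\ \deg h\le T,\ \|h\|_2\le1\}.
\]
\end{definition}

\subsection{The known algorithms as threshold tests}

The following is the limited exhaustive search of~\cite{DKWB19}, with its maximum replaced by a sum of powers.

\begin{proposition}\label{prop:upper}
Let $1\le D\le\min\{k,k/(2\lambda)\}$ and $n\ge Ck^2\log p/(\lambda^2D)$. Some $(1,O(D\log p))$-test of width $D$ distinguishes $H_0$ from $H_1$ with error $o(1)$ as $p\to\infty$.
\end{proposition}
\begin{proof}
Let $U$ be the set of unit vectors with $D$ nonzero entries, each $\pm D^{-1/2}$, so $|U|\le(2p)^D$. Put $\beta=\lambda D/k$ and $q_u=|X^Tu|^2/n-1$. Accept if $\sum_{u\in U}(2q_u/\beta)^{2r}\ge1$, where $r$ is the least integer with $4^r>(2p)^D$.

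We have $\Pr[|\chi_n^2/n-1|>\beta/4]\le2e^{-n\beta^2/128}$ and $n\beta^2\ge CD\log p$. So under $H_0$, with probability $1-o(1)$, all $|q_u|\le\beta/4$ and the test rejects. Under $H_1$, take $u$ supported in $S$ with the signs of $v$. Then $1+q_u$ is distributed as $(1+\beta)\chi_n^2/n$. With probability $1-o(1)$ we get $q_u\ge\beta/2$, and the test accepts.
\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Lower bounds for Sparse PCA}

Our first theorem says that, with too few samples, adding the spike to the noise is unlikely to change the sign of a polynomial at all.

\begin{theorem}\label{thm:spca}
Let $f$ be a nonzero polynomial on $\R^{p\times n}$ of degree at most $d$ and width $D\le k/(2\lambda)$. Put $\kappa=n\lambda^2D/k^2$. Then
\[
\Pr\left[\sign f(\Xi+\sqrt\lambda\,vg^T)\ne\sign f(\Xi)\right]\le C\left(\frac{k\,d\log(2d)\,e^{\kappa}}{\sqrt p}\right)^{1/2}.
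\]
\end{theorem}

A union bound over the $m$ polynomials gives the following.

\begin{corollary}\label{cor:sparse}
Fix $\alpha>0$. Suppose that $kdm^2\le p^{1/2-\alpha}$, $D\le k/(2\lambda)$ and
\[
n\le\frac\alpha2\cdot\frac{k^2\log p}{\lambda^2D}.
\]
Then the acceptance probabilities of any $(m,d)$-test of width $D$ under $H_0$ and $H_1$ differ by $o(1)$.
\end{corollary}

For $k\le p^{1/4-\alpha}$ this matches Proposition~\ref{prop:upper} up to a constant factor, for all $D$ in its range. The case $D=1$ is diagonal thresholding, and $D=\Theta(k)$ is exhaustive search. In particular, if $\lambda$ is constant and $n=O(k\log p)$, a successful polynomial must have degree $\Omega(k)$.

\subsection{Lower bounds for arbitrary alternatives}

The next theorem uses nothing about the planted distribution except its low-degree advantage.

\begin{theorem}\label{thm:transfer}
For all $d,\eps$ there is $T=\tO(d^6/\eps^{15})$ with the following property. For every $N$, every distribution $\nu$ on $\R^N$ with finite moments, and every $(1,d)$-test $\phi$,
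\[
|\E_\nu\phi-\E_\gamma\phi|\le\Adv_T(\nu)\left(\sqrt{\E_\gamma\phi}+\eps\right)+\eps .
\]
\end{theorem}

Let $\eps$ tend to zero slowly. If $\Adv_T=o(1)$, no threshold test beats random guessing by a constant. If $\Adv_T=O(1)$, a test whose false-alarm probability tends to zero also has power tending to zero. These are the two conclusions usually drawn heuristically from a low-degree bound. As an example, the spectral threshold $n=p/\lambda^2$ cannot be improved by any constant factor for denser spikes.

\begin{corollary}\label{cor:dense}
Fix $\lambda>0$ and $\alpha\in(0,1/2)$. If $k\ge p^{1/2+\alpha}$ and $n\le(1-\alpha)p/\lambda^2$, then no $(1,p^{\alpha/7})$-test distinguishes $H_0$ from $H_1$ with error $o(1)$.
\end{corollary}

When the moments match exactly we obtain the optimal exponents.

\begin{theorem}\label{thm:moments}
For all $m,d,\eps$ there is $T=\tO(m^6d^2/\eps^2)$ with the following property. If $\nu$ has the same moments as $\gamma$ up to degree $T$, then $|\E_\nu\phi-\E_\gamma\phi|\le\eps$ for every $(m,d)$-test $\phi$. For $d\ge2$, any $T$ with this property is $\Omega(d^2/\eps^2)$, even when $m=N=1$.
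\end{theorem}

In particular, $\tO(d^2/\eps^2)$-wise independent standard Gaussians fool threshold functions of degree $d$.

\section{Design of Certificates}\label{sec:design}

Theorems~\ref{thm:transfer} and~\ref{thm:moments} use the standard method of sandwiching polynomials (see~\cite{DGJSV10}), in the following form.

\begin{definition}[certificate]
A \emph{certificate of degree $T$} for a function $\psi$ is a pair $(h,R)$ of polynomials of degree at most $T$ such that $|\psi(x)-h(x)|\le R(x)$ for every $x\in\R^N$.
\end{definition}

We want $R$ to be small on average under $\gamma$. The inequality itself must hold everywhere, since $\nu$ may be concentrated on a set of Gaussian measure zero.

The plan is as follows. We replace $\sign f$ by $f/|F|$, where $F$ lists $f$ and its rescaled derivatives. We write $f/|F|$ as an integral, over all scales, of ratios of quadratic forms. Each ratio has a certificate built from an approximate inverse. The only property of $F$ that matters for the last two steps is this one.

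\begin{condition}[Tameness]
Let $\Lambda\ge2$. A polynomial map $F:\R^N\to\R^M$ is \emph{$\Lambda$-tame} if it never vanishes and $|\nabla^jF(x)|\le\Lambda^j|F(x)|$ for all $x$ and all $j\ge1$.
\end{condition}

For a nonzero polynomial $f$ of degree at most $d$, define its \emph{$\Lambda$-jet} by
\[
F=(f,\ \Lambda^{-1}\nabla f,\ \dots,\ \Lambda^{-d}\nabla^df).
\]
The top nonzero derivative is constant, so $F$ never vanishes. Also $|\nabla^jF|^2=\sum_i\Lambda^{-2i}|\nabla^{i+j}f|^2\le\Lambda^{2j}|F|^2$. Hence the jet is $\Lambda$-tame. Scaling and appending a constant coordinate preserve tameness. By the Leibniz rule, the tensor product of a $\Lambda$-tame and a $\Lambda'$-tame map is $(\Lambda+\Lambda')$-tame.

The next two lemmas, proved in Section~\ref{sec:jets}, say that $f/|F|$ is close to $\sign f$ and is very smooth.

\begin{lemma}\label{lem:dominant}
Let $F$ be the $\Lambda$-jet of $f$ and $\sigma=f/|F|$. Then $\E_\gamma[1-\sigma^2]\le Cd\log(2d)/\Lambda$.
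\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $F$ be $\Lambda$-tame and $w=|F|$. For all $j\ge1$, each of
\[
|\nabla^j\log w|,\qquad|\nabla^j(F/w)|,\qquad w\,|\nabla^j(F/w^2)|
\]
is at most $2\,j!\,(8\Lambda)^j$ everywhere.
\end{lemma}

We also have $|\nabla w|\le|\nabla F|\le\Lambda w$, so $\log w$ is $\Lambda$-Lipschitz. With $w_0=\exp(\E_\gamma\log w)$, Fact~\ref{fact:conc} gives
\begin{equation}\label{eq:range}
\|w/w_0\|_q\le e^{q\Lambda^2/2},\qquad\|w_0/w\|_q\le e^{q\Lambda^2/2}.
\end{equation}

\subsection{Approximate inverses}

The shortest vector whose inner product with $F$ equals $1$ is $F/|F|^2$. For a polynomial map $Q$, we measure its relative distance from this inverse by
\[
R_{F,Q}=|F|^2\left|Q-\frac F{|F|^2}\right|^2=|F|^2|Q|^2-2\inner{F,Q}+1 .
\]
The last expression shows that $R_{F,Q}$ is a polynomial. The following is our main technical result. It is proved in Section~\ref{sec:inverse}.

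\begin{theorem}\label{thm:inverse}
Let $F$ be $\Lambda$-tame.
\begin{enumerate}
\item There is a polynomial map $Q$ of degree $O(\Lambda^2\log^2(\Lambda/\delta))$ with $\|R_{F,Q}\|_1<\delta$.
\item There is a polynomial map $Q$ of degree $O(\Lambda^4/\delta)$ with $\|R_{F,Q}\|_2<\delta$.
\end{enumerate}
\end{theorem}

\subsection{Exact inequalities}

\begin{lemma}\label{lem:quadratic}
Let $F$ be a nonvanishing polynomial map, $Q$ a polynomial map, and $J$ a symmetric matrix of operator norm at most $1$. Then, everywhere,
\[
\left|\frac{F^TJF}{|F|^2}-\left(2Q^TJF-|F|^2\,Q^TJQ\right)\right|\le R_{F,Q}.
\]
\end{lemma}
\begin{proof}
With $y=Q-F/|F|^2$, the expression inside the absolute value is $|F|^2y^TJy$.
\end{proof}

\begin{proposition}\label{prop:cert}
Let $F$ be $\Lambda$-tame of degree at most $d$, and let $f$ be one of its coordinates. Then $f/|F|$ has
\begin{enumerate}
\item a certificate of degree $2d+O(\Lambda^2\log^2(\Lambda/\delta))$ with $\|R\|_1\le\delta$;
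\item a certificate of degree $2d+O(\Lambda^6/\delta^3)$ with $\|R\|_2\le\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $r\in\{1,2\}$ be the norm in question. Put $w=|F|$ and scale $F$ so that $w_0=1$. Set $b=e^{2\Lambda^2}/\delta$ and $\eta=\delta^2/\log b$.

For $t\in[1/b,b]$ the map $F_t=(F,t)$ is $\Lambda$-tame. Theorem~\ref{thm:inverse} gives $Q_t$ such that $R_t=R_{F_t,Q_t}$ has $\|R_t\|_r<\eta$. For a fixed $Q$ this strict inequality is an open condition on $t$. By compactness we may take $Q_t$ piecewise constant in $t$. By Lemma~\ref{lem:quadratic}, each of
\[
\frac{tf}{w^2+t^2},\qquad\frac{t^2}{w^2+t^2},\qquad\frac{w^2}{w^2+t^2}
\]
has a certificate with error $R_t$. Let $(h_t,R_t)$ be the certificate of the first. Let $a_0$ be the second function at $t=1/b$, and $a_1$ the third at $t=b$. By~\eqref{eq:range}, $\|a_i\|_2\le b^{-2}e^{4\Lambda^2}=\delta^2$. Adding the two parts of the certificate of $a_i$ gives a polynomial $U_i\ge a_i$ with $\|U_i\|_r\le\delta^2+2\eta\le3\delta^2$.

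Now use
\[
\frac fw=\frac2\pi\int_0^\infty\frac{tf}{w^2+t^2}\,\frac{dt}t .
\]
Since $|f|\le w$ and $\frac2\pi\arctan y\le y/\sqrt{1+y^2}$ for $y\ge0$, the range $t\notin[1/b,b]$ contributes at most
\[
\frac2\pi\left(\arctan\frac1{bw}+\arctan\frac wb\right)\le\sqrt{a_0}+\sqrt{a_1}\le2\delta+\frac{U_0+U_1}\delta
\]
in absolute value. Hence
\[
h=\frac2\pi\int_{1/b}^bh_t\,\frac{dt}t,\qquad R=\int_{1/b}^bR_t\,\frac{dt}t+2\delta+\frac{U_0+U_1}\delta
\]
is a certificate for $f/w$, with $\|R\|_r\le2\eta\log b+8\delta\le10\delta$. Its degree is at most $2d+2\max_t\deg Q_t$. Since $1/\eta\le3\Lambda^2/\delta^3$, both claims follow after replacing $\delta$ by $\delta/10$.
\end{proof}

\section{Proof of Theorems~\ref{thm:spca}, \ref{thm:transfer} and~\ref{thm:moments}}\label{sec:proofs}

We begin with Sparse PCA, for which Lemmas~\ref{lem:dominant} and~\ref{lem:smooth} suffice. A polynomial of width $D$ is determined by its behavior when at most $D$ rows are spiked. Such partial spikes are statistically weak, so we can control their effect on smooth functions. We then write $f$ in terms of two smooth functions.

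\begin{proof}[Proof of Theorem~\ref{thm:spca}]
Put $\theta=kd\log(2d)e^\kappa/\sqrt p$. We may assume that $\theta$ is below a small constant, and hence that $k\le p/2$. Let $\Lambda=d\log(2d)/\sqrt\theta$, so that $k\Lambda e^\kappa/\sqrt p=\sqrt\theta$. Let $F$ be the $\Lambda$-jet of $f$, and put $w=|F|$ and $\sigma=f/w$.

For $B\subseteq[p]$, let $X^B$ be $\Xi$ with $\sqrt{\lambda/k}\,s_ig^T$ added to row $i$ for each $i\in B$. Thus $X^\emptyset=\Xi$, and $X^S$ is the spiked matrix. For a function $\psi$ and $A\subseteq[p]$ define
\[
\Delta_A\psi=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\psi(X^B),\qquad Z(\psi)=\sum_{A\subseteq S,\ 1\le|A|\le D}|\Delta_A\psi| .
\]
Note that $\Delta_A\psi=0$ if $\psi$ does not depend on some row in $A$.

\medskip\noindent\emph{Step 1: $\E Z(\psi)\le100\sqrt\theta$ for $\psi=\sigma$ and for $\psi=\log w$.}
Let $|A|=a$ with $1\le a\le\min\{D,k\}$. Put $\psi_A=\prod_{i\in A}(I-\E_i)\psi$, where $\E_i$ is the Gaussian average over row $i$. The difference $\psi-\psi_A$ is a sum of functions that each ignore a row in $A$. So $\Delta_A\psi=\Delta_A\psi_A$.

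Fix the signs and $B\subseteq A$, and let $\beta=\lambda|B|/k\le1/2$. By Fact~\ref{fact:additive}, the density of $X^B$ with respect to $\gamma$ has second moment
\[
\E e^{\beta\inner{g,g'}}=(1-\beta^2)^{-n/2}\le e^{n\beta^2}\le e^{a\kappa},
\]
where $g'$ is an independent copy of $g$. Cauchy--Schwarz gives $\E|\Delta_A\psi|\le2^ae^{a\kappa}\|\psi_A\|_2$.

The function $\psi_A$ keeps those terms of the Hermite expansion that involve every row in $A$. A term of degree $j$ involves at most $j$ rows. By Fact~\ref{fact:hermite} and Lemma~\ref{lem:smooth},
\[
\sum_{|A|=a}\|\psi_A\|_2^2\le\sum_j\binom ja\|\Pi_j\psi\|_2^2=\frac{\|\nabla^a\psi\|_2^2}{a!}\le4\,a!\,(8\Lambda)^{2a}.
\]
The set $S$ is independent of all the $\Delta_A\psi$. Using Cauchy--Schwarz again and $\binom pa\ge(p/2)^a/a!$,
\[
\E\sum_{A\subseteq S,\,|A|=a}|\Delta_A\psi|\le\binom ka2^ae^{a\kappa}\left(\frac{4\,a!\,(8\Lambda)^{2a}}{\binom pa}\right)^{1/2}\le2\left(\frac{16\sqrt2\,k\Lambda e^\kappa}{\sqrt p}\right)^a\le2(23\sqrt\theta)^a .
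\]
Summing over $a$ proves the claim.

\medskip\noindent\emph{Step 2: the sign does not change.}
By Step 1, Lemma~\ref{lem:dominant} and Markov's inequality, with probability $1-C\sqrt\theta$ we have
\[
Z(\sigma)\le1/8,\qquad Z(\log w)\le1/8,\qquad|\sigma(\Xi)|\ge1/2 .
\]
Fix such an outcome. Consider real functions on $\mathcal B=\{B\subseteq S:|B|\le D\}$. The functions $e_A(B)=\mathbf 1[A\subseteq B]$, for $A\in\mathcal B$, form a basis. Let $\|\cdot\|_*$ be the sum of the absolute values of the coefficients in this basis. The product $e_Ae_{A'}$ is $e_{A\cup A'}$ or zero, so this norm is submultiplicative. By M\"obius inversion, the coefficients of $B\mapsto\psi(X^B)$ are the numbers $\Delta_A\psi$.

Put $y(B)=\sigma(X^B)-\sigma(\Xi)$ and $z(B)=\log w(X^B)-\log w(\Xi)$. Then $\|y\|_*,\|z\|_*\le1/8$, and on $\mathcal B$,
\[
\frac{f(X^B)-f(\Xi)}{w(\Xi)}=\sigma(\Xi)\,(e^{z(B)}-1)+y(B)\,e^{z(B)}.
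\]
Taking norms gives $Z(f)/w(\Xi)\le e^{1/8}-1+e^{1/8}/8<1/2$. Since $f$ has width $D$, we have $\Delta_Af=0$ whenever $|A|>D$. Therefore
\[
|f(X^S)-f(\Xi)|=\Big|\sum_{\emptyset\ne A\subseteq S}\Delta_Af\Big|\le Z(f)<\frac{w(\Xi)}2\le|f(\Xi)| . \qedhere
\]
\end{proof}

The other two theorems follow from certificates for tests.

\begin{proposition}\label{prop:test}
Every $(m,d)$-test has a certificate of degree $\tO(m^6d^2/\eps^2)$ with $\|R\|_1\le\eps/2$. Every $(1,d)$-test has a certificate of degree $\tO(d^6/\eps^{15})$ with $\|R\|_2\le\eps/2$.
\end{proposition}
\begin{proof}
Let $F_i$ be the $\Lambda$-jet of $f_i$ and $\sigma_i=f_i/|F_i|$. Extend $\Phi$ multilinearly to $[-1,1]^m$, as $\Phi(y)=\sum_{I\subseteq[m]}c_I\prod_{i\in I}y_i$. Then $|c_I|\le1$, and $\Phi$ is $1$-Lipschitz in each coordinate. Since $|\sign f_i-\sigma_i|=1-|\sigma_i|\le1-\sigma_i^2$,
\[
\Big|\phi-\sum_Ic_I\prod_{i\in I}\sigma_i\Big|\le\sum_i(1-\sigma_i^2).
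\]
Each nonempty product $\prod_{i\in I}\sigma_i$ is a coordinate of $\bigotimes_{i\in I}F_i$ divided by the norm of that map. The same holds for $\sigma_i^2$ and $F_i\otimes F_i$. These maps are $2m\Lambda$-tame and have degree at most $2md$.

Let $(h_I,R_I)$ and $(h'_i,R'_i)$ be the certificates from Proposition~\ref{prop:cert} for the products and the squares, with $\delta=\eps/2^{m+3}$. For $I=\emptyset$ use $(1,0)$. Then
\[
h=\sum_Ic_Ih_I,\qquad R=\sum_IR_I+\sum_i(1-h'_i+R'_i)
\]
is a certificate for $\phi$. Since $0\le1-h'_i+R'_i\le1-\sigma_i^2+2R'_i$,
\[
\|R\|_r\le(2^m+2m)\delta+\sum_i\|1-\sigma_i^2\|_r\le\frac\eps4+m\left(\frac{Cd\log(2d)}\Lambda\right)^{1/r}.
\]
The last step uses Lemma~\ref{lem:dominant} and $0\le1-\sigma_i^2\le1$. For $r=1$ take $\Lambda=C'md\log(2d)/\eps$. For $r=2$ and $m=1$ take $\Lambda=C'd\log(2d)/\eps^2$. Proposition~\ref{prop:cert} gives the stated degrees.
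\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Any certificate $(h,R)$ for $\phi$ gives
\begin{equation}\label{eq:sandwich}
|\E_\nu\phi-\E_\gamma\phi|\le|\E_\nu h-\E_\gamma h|+|\E_\nu R-\E_\gamma R|+2\E_\gamma R .
\end{equation}
Take the second certificate of Proposition~\ref{prop:test}. Then $\|R\|_2\le\eps/2$ and $\|h\|_2\le\|\phi\|_2+\eps/2$, where $\|\phi\|_2=\sqrt{\E_\gamma\phi}$. The right side of~\eqref{eq:sandwich} is at most $\Adv_T(\nu)(\|h\|_2+\|R\|_2)+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Apply~\eqref{eq:sandwich} to the first certificate of Proposition~\ref{prop:test}. The first two terms vanish, which proves the upper bound.

For the lower bound, let $\nu$ be the Gauss--Hermite quadrature measure with $\ell=T+2$ nodes. It matches the moments of $\gamma$ up to degree $2\ell-1$. Its nodes are the zeros of a solution of $y''+(\ell+\frac12-\frac{x^2}4)y=0$. By Sturm comparison they are at least $\pi/\sqrt{\ell+1/2}$ apart. So $[-2,2]$ contains at most $3\sqrt\ell$ nodes, and by Chebyshev's inequality they have total mass at least $3/4$.

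Let $a_1,a_2,\dots$ be the $\lfloor d/2\rfloor$ heaviest of these nodes, or all of them if there are fewer. The event $-\prod_i(x-a_i)^2\ge0$ has probability $0$ under $\gamma$. Under $\nu$ its probability is at least $\min\{3/4,\lfloor d/2\rfloor/(4\sqrt\ell)\}$. Hence $\ell\ge\lfloor d/2\rfloor^2/(16\eps^2)$. A point mass shows that $T\ge1$, so $T=\Omega(d^2/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
We include the standard low-degree calculation; compare~\cite{DKWB19}. Let $\nu$ be the law of $X$ under $H_1$, and let $(v',g')$ be an independent copy of $(v,g)$. By Fact~\ref{fact:additive},
\[
\Adv_T(\nu)^2=\sum_{1\le j\le T/2}\frac{\lambda^{2j}}{(2j)!}\,\E\inner{g,g'}^{2j}\;\E\inner{v,v'}^{2j}.
\]
Here $\E\inner{g,g'}^{2j}=(2j-1)!!\,\E|g|^{2j}\le(2j-1)!!\,(n+T)^j$.

The size $O$ of the intersection of the two supports has $i$-th factorial moment at most $(k^2/p)^i$. There are at most $\binom ji j^{j-i}$ partitions of $[j]$ into $i$ parts, so $\E O^j\le(k^2/p+j)^j$. Averaging over the signs gives $\E\inner{v,v'}^{2j}\le(2j-1)!!\,(1/p+T/k^2)^j$. Since $(2j-1)!!^2\le(2j)!$,
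\[
\Adv_T(\nu)^2\le\sum_{j\ge1}\rho^j,\qquad\rho=\lambda^2(n+T)\left(\frac1p+\frac T{k^2}\right).
\]
For $T=p^\alpha$ we have $\rho\le1-\alpha+o(1)$, so the advantage is bounded. Apply Theorem~\ref{thm:transfer} with $\eps=1/\log p$ and $d\le p^{\alpha/7}$. If $\E_\gamma\phi\to0$, then $\E_\nu\phi\to0$.
\end{proof}

\section{Analysis of the approximate inverse}\label{sec:inverse}

This section proves Theorem~\ref{thm:inverse}. Put $w=|F|$ and $u=F/w^2$. Since
\begin{equation}\label{eq:target}
\|R_{F,Q}\|_r=\|w(Q-u)\|_{2r}^2,
\end{equation}
we must approximate $u$ by a polynomial in a weighted $L^2$ or $L^4$ norm.

Let $\cL$ be the Ornstein--Uhlenbeck operator, which multiplies the degree-$j$ Hermite component $\Pi_jh$ by $j$. We apply a smooth cutoff $\chi(\cL)=\sum_j\chi(j)\Pi_j$ to $u$ and then truncate. The operator $\cL$ is not self-adjoint for the weighted norm. However, $\log w$ is Lipschitz, and this confines the numerical range of $\cL$. This use of Lipschitz weights is borrowed from Davies' method for heat kernel bounds~\cite{Davies87}.

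By Lemma~\ref{lem:smooth} and $1/w(x)\le e^{\Lambda|x|}/w(0)$, all derivatives of $u$ grow at most exponentially. So every $\cL^iu$ lies in every $L^q(\gamma)$, and the integrations by parts below are justified.

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:powers}
We have $\|wu\|_q=1$ for all $q$, $\|w\cL u\|_4\le C\Lambda^2$, and $\|w\cL^ru\|_2\le2(32r\Lambda)^{2r}$ for all $r\ge1$.
\end{lemma}
\begin{proof}
The first claim holds because $w|u|=1$. For the others, the product rule gives
\[
w\,\cL h=\Div(w\nabla h)+\nabla w\cdot\nabla h,
\]
where $\Div$ is the Gaussian divergence. With $|\nabla w|\le\Lambda w$, Fact~\ref{fact:div} yields
\begin{align}
\|w\cL h\|_2&\le\|w\nabla^2h\|_2+(1+2\Lambda)\|w\nabla h\|_2,\label{eq:L2}\\
\|w\cL h\|_4&\le C\|w\nabla^2h\|_4+C\Lambda\|w\nabla h\|_4 .\nonumber
\end{align}
The second line and Lemma~\ref{lem:smooth} give the $L^4$ bound.

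Fix $r$ and put $K=16r\Lambda$. We claim that $\|w\nabla^j\cL^iu\|_2\le2\cdot3^iK^{j+2i}$ whenever $j+2i\le2r$. For $i=0$ this follows from Lemma~\ref{lem:smooth} and $w|u|=1$. Next, $\nabla^j\cL=(\cL+j)\nabla^j$ and~\eqref{eq:L2} give
\[
\|w\nabla^j\cL h\|_2\le\|w\nabla^{j+2}h\|_2+(1+2\Lambda)\|w\nabla^{j+1}h\|_2+j\|w\nabla^jh\|_2 .
\]
Since $1+2\Lambda\le K$ and $j\le K^2$, the claim follows by induction on $i$. Take $i=r$ and $j=0$.
\end{proof}

\begin{lemma}\label{lem:truncate}
Let $\chi:\mathbb N\to[0,1]$ satisfy $\chi(j)\le e^{-2j}$ for all $j>T$, where $T$ is an integer. Then the polynomial map $Q=\sum_{j\le T}\chi(j)\Pi_ju$ satisfies $\|w(\chi(\cL)u-Q)\|_4\le e^{5\Lambda^2-T}$.
\end{lemma}
\begin{proof}
By H\"older's inequality, Fact~\ref{fact:conc} and~\eqref{eq:range},
\[
\|w\Pi_ju\|_4\le\|w\|_8\,7^{j/2}\,\|1/w\|_2\le e^{5\Lambda^2+j}.
\]
Multiply by $\chi(j)$ and sum over $j>T$.
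\end{proof}

\begin{lemma}\label{lem:extend}
Let $q\in\{2,4\}$ and let $\psi$ be bounded on $\mathbb N$. If $\|w\psi(\cL)P\|_q\le\eta\|wP\|_q$ for all polynomial maps $P$, then the same holds with any $h\in L^8(\gamma)$ in place of $P$.
\end{lemma}
\begin{proof}
Choose polynomials $P_i\to h$ in $L^8$. Then $\|wP_i\|_q\to\|wh\|_q$ by H\"older's inequality. Also $\psi(\cL)P_i\to\psi(\cL)h$ in $L^2$, hence almost everywhere along a subsequence. Apply Fatou's lemma.
\end{proof}

To bound $\psi(\cL)$ on polynomials, we work in the space of complex-valued polynomial maps of some bounded degree. This space is finite-dimensional and invariant under $\cL$. Our bounds will not depend on its dimension.

\subsection{The weighted $L^2$ bound}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}, part 1]
Use the inner product $\E_\gamma w^2\inner{P,P'}$. If $\|wP\|_2=1$ and $s=\|w\nabla P\|_2$, integration by parts gives
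\[
z:=\E_\gamma w^2\inner{\cL P,P}=s^2+2\,\E_\gamma\, w\sum_i\partial_iw\,\inner{\partial_iP,P}=s^2+2\zeta s
\]
for some $\zeta\in\mathbb C$ with $|\zeta|\le\Lambda$. Thus $|\sqrt z-(s+\zeta)|\cdot|\sqrt z+(s+\zeta)|=|\zeta|^2$. So one of the square roots of $z$ is within $\Lambda$ of $s+\zeta$. Hence the numerical range of $\cL$ lies in the region $|\Im\sqrt z|\le2\Lambda$.

Let $\eta=\delta/100$, and define the entire functions
\[
G(z)=\cosh\frac{\sqrt z}{100\Lambda}=\sum_{r\ge0}\frac{z^r}{(2r)!\,(100\Lambda)^{2r}},\qquad\chi=e^{-\eta G},\qquad\psi=\frac{1-\chi}G=\int_0^\eta e^{-tG}\,dt .
\]
On the region above $\Re G>0$, because $\Re\cosh(x+iy)=\cosh x\cos y$. So $|\psi|\le\eta$ there. Fact~\ref{fact:crouzeix} and Lemma~\ref{lem:extend} give $\|w\psi(\cL)h\|_2\le12\eta\|wh\|_2$ for $h\in L^8$.

On $\mathbb N$ the partial sums of $G$ increase to $G$. By dominated convergence in the Hermite basis,
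\[
u-\chi(\cL)u=\sum_{r\ge0}\frac{\psi(\cL)\cL^ru}{(2r)!\,(100\Lambda)^{2r}}\qquad\text{in }L^2(\gamma).
\]
By Fatou's lemma, Lemma~\ref{lem:powers} and $(2r)!\ge(2r/e)^{2r}$,
\[
\|w(u-\chi(\cL)u)\|_2\le12\eta\sum_{r\ge0}2\left(\frac{16e}{100}\right)^{2r}\le36\eta .
\]

Finally, $\chi(j)\le\exp(-\frac\eta2e^{\sqrt j/(100\Lambda)})$. This is at most $e^{-2j}$ for all $j>T=\lceil C\Lambda^2\log^2(\Lambda/\delta)\rceil$. For this $T$ we also have $e^{5\Lambda^2-T}\le\eta$. The map $Q$ of Lemma~\ref{lem:truncate} therefore satisfies $\|w(Q-u)\|_2\le37\eta<\delta$, and~\eqref{eq:target} finishes the proof.
\end{proof}

\subsection{The weighted $L^4$ bound}

Here the numerical range fills a sector, which forces a more slowly decaying cutoff.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}, part 2]
Use the norm $\|wP\|_4$. If $\|wP\|_4=1$, the functional $\ell_P(h)=\E_\gamma w^4|P|^2\inner{h,P}$ has norm $1$ by H\"older's inequality, and $\ell_P(P)=1$. Write $\inner{\partial_jP,P}=\alpha_j+i\beta_j$ with real $\alpha_j,\beta_j$, and put $s^2=\E_\gamma w^4|P|^2|\nabla P|^2$. Integration by parts gives $\ell_P(\cL P)=z_1+z_2$, where
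\[
z_1=\E_\gamma w^4\left(|P|^2|\nabla P|^2+2|\alpha|^2+2i\,\alpha\cdot\beta\right),\qquad z_2=4\,\E_\gamma\, w^3|P|^2\sum_j\partial_jw\,\inner{\partial_jP,P}.
\]
We have $|P|^2|\nabla P|^2\ge|\alpha|^2+|\beta|^2$ and $2\sqrt3\,|\alpha\cdot\beta|\le3|\alpha|^2+|\beta|^2$. So $|\Im z_1|\le\Re z_1/\sqrt3$, and clearly $\Re z_1\ge s^2$. With $a=1600\Lambda^2$, Cauchy--Schwarz gives
\[
|z_2|\le4\Lambda s\le\frac{s^2+a}{20}\le\frac{\Re z_1+a}{20}.
\]
Put $A=\cL+a$. Since $(3^{-1/2}+0.05)/0.95<\tan(\pi/5)$, the number $\ell_P(AP)$ lies in the sector $|\arg z|\le\pi/5$.

Let $\Gamma$ be the boundary of the wider sector $|\arg z|\le2\pi/9$. For $z\in\Gamma$,
\[
\|w(z-A)P\|_4\ge|z-\ell_P(AP)|\ge c|z| .
\]
So $(z-A)^{-1}$ has operator norm at most $C/|z|$ on $\Gamma$. Also $|e^{-z^2}|\le e^{-c|z|^2}$ on the wider sector, and the eigenvalues of $A$ are positive. By Cauchy's formula, for every $t>0$ the operator
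\[
tA\,e^{-t^2A^2}=\frac1{2\pi i}\int_\Gamma tz\,e^{-t^2z^2}(z-A)^{-1}\,dz
\]
has norm at most $C\int_0^\infty te^{-ct^2y^2}dy\le C'$. Consequently
\[
A^{-1}\big(1-e^{-\tau^2A^2}\big)=\int_0^\tau2tA\,e^{-t^2A^2}\,dt
\]
has norm at most $C\tau$. By Lemma~\ref{lem:extend} we may apply this bound to $h=Au$. With $\chi(j)=e^{-\tau^2(j+a)^2}$, Lemma~\ref{lem:powers} gives
\[
\|w(u-\chi(\cL)u)\|_4\le C\tau\|wAu\|_4\le C\tau\Lambda^2 .
\]
Choose $\tau=c\sqrt\delta/\Lambda^2$, with $c$ small enough that this is at most $\sqrt\delta/3$. Put $T=\lceil2/\tau^2\rceil=O(\Lambda^4/\delta)$. Then $\chi(j)\le e^{-2j}$ for $j>T$, and for small $c$ we have $e^{5\Lambda^2-T}\le\sqrt\delta/3$. Lemma~\ref{lem:truncate} and~\eqref{eq:target} finish the proof.
\end{proof}

\section{Regularity of jets}\label{sec:jets}

It remains to prove Lemmas~\ref{lem:dominant} and~\ref{lem:smooth}. The first uses a form of Kane's relative anticoncentration inequality~\cite{Kane13} that is linear in the degree. We follow Kane's idea of restricting to a random circle, and then apply the classical complex-analytic proof of Kolmogorov's weak-type inequality.

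\begin{lemma}\label{lem:ratio}
For a nonzero polynomial map $H$ of degree at most $d$ and any $\tau>0$,
\[
\Pr_\gamma\big[\,|\nabla H|\ge\tau|H|\,\big]\le480\,d/\tau .
\]
\end{lemma}
\begin{proof}
First let $h$ be a nonzero scalar polynomial of degree at most $d$, and let $x,y\sim\gamma$ be independent. Almost surely, $q(t)=h(x\cos t+y\sin t)$ is a nonzero real trigonometric polynomial of degree at most $d$. Factor it as a Laurent polynomial in $e^{it}$. Since $|e^{it}-z|=|1-\bar ze^{it}|$, which for $z\ne0$ also equals $|z|\,|1-e^{it}/z|$, we can write
\[
|q(t)|=\mathrm{const}\cdot\prod_{j=1}^r|1-a_je^{it}|,\qquad r\le2d,\quad|a_j|\le1 .
\]
Differentiating the logarithm gives $q'(t)/q(t)=\Im\Psi(e^{it})$ away from the zeros of $q$, where $\Psi(\zeta)=\sum_j(1-a_j\zeta)^{-1}$.

On the unit disc $\Re\Psi\ge0$. So the rational function $\Psi/(\Psi+\tau)$ is bounded there and has nonnegative real part. Its real part is at least $1/2$ wherever $|\Psi|\ge\tau$. Its mean over the circle is its value at $0$, which is $r/(r+\tau)$. Hence $|q'|\ge\tau|q|$ on at most a $4d/\tau$ fraction of the circle. For each $t$, the pair $(q(t),q'(t))$ has the law of $(h(x),\nabla h(x)\cdot y)$. Therefore
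\begin{equation}\label{eq:direction}
\Pr\big[\,|\nabla h(x)\cdot y|\ge\tau|h(x)|\,\big]\le4d/\tau .
\end{equation}

Now take $h=\inner{\xi,H}$ for an independent standard Gaussian vector $\xi$, and condition on $x$. The bilinear form $\nabla h(x)\cdot y$ in $(\xi,y)$ has second moment $|\nabla H(x)|^2$ and fourth moment at most $9|\nabla H(x)|^4$. By the Paley--Zygmund inequality, its absolute value is at least $|\nabla H(x)|/2$ with probability at least $1/16$. Also $|h(x)|\le3|H(x)|$ except with probability $0.003$.

So if $|\nabla H(x)|\ge\tau|H(x)|$, then $|\nabla h(x)\cdot y|\ge(\tau/6)|h(x)|$ with conditional probability at least $1/20$. Apply~\eqref{eq:direction} with $\tau/6$.
\end{proof}

A union bound over the $d$ orders of derivatives would lose another factor of $d$. We avoid this by averaging logarithms.

\begin{proof}[Proof of Lemma~\ref{lem:dominant}]
Fix $\tau>0$. For $1\le j\le\deg f$ put
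\[
Y_j=\max\left\{0,\ \log\frac{e\,|\nabla^jf|}{\tau\,|\nabla^{j-1}f|}\right\},
\]
and put $Y_j=0$ for larger $j$. Lemma~\ref{lem:ratio} gives $\Pr[Y_j>t]\le Cde^{-t}/\tau$ for $t>0$. Hence $\E Y_j\le Cd/\tau$.

Suppose that $|\nabla^jf|>\tau^j|f|$ for some $j\ge1$. Then $Y_1+\dots+Y_j>j$. So $Y_1+\dots+Y_J>J/2$, where $J$ is the power of two with $j\le J<2j$. For each $J$ this has probability at most $Cd/\tau$ by Markov's inequality, and there are $O(\log(2d))$ values of $J$. Thus, except with probability $Cd\log(2d)/\tau$, we have $|\nabla^jf|\le\tau^j|f|$ for all $j$.

Take $\tau=\Lambda\sqrt y/2$ with $0<y\le1$. On this event $1-\sigma^2\le\sum_{j\ge1}(y/4)^j\le y$. So
\[
\Pr[1-\sigma^2>y]\le\frac{Cd\log(2d)}{\Lambda\sqrt y},
\]
and integrating over $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider formal power series $a(z)=\sum_jA_j[z^{\otimes j}]$ with symmetric, possibly vector-valued, coefficient tensors. Give them the norm $\|a\|_\circ=\sum_j|A_j|(8\Lambda)^{-j}$. Symmetrization does not increase Euclidean norms. So this norm is submultiplicative, also for inner products of vector-valued series.

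Fix $x$. Tameness gives $\|F(x+\cdot)-F(x)\|_\circ\le(e^{1/8}-1)w(x)$. Hence
\[
w(x+z)^2=w(x)^2(1+a(z)),\qquad a(0)=0,\quad\|a\|_\circ\le e^{1/4}-1<1/3 .
\]
The Taylor coefficients of $(1+a)^{-1/2}$, $(1+a)^{-1}$ and $\frac12\log(1+a)$ in $a$ are at most $1$ in absolute value. So each of these three series has norm at most $3/2$. Also $\|F(x+\cdot)\|_\circ\le e^{1/8}w(x)$, and $\frac32e^{1/8}<2$.

It follows that the Taylor series at $x$ of $\log w-\log w(x)$, of $F/w$, and of $w(x)F/w^2$ all have norm at most $2$. The $j$-th coefficient of a Taylor series is the $j$-th derivative divided by $j!$, which gives the lemma.
\end{proof}

\section{Toolbox}\label{sec:toolbox}

We list the known results used above. Functions may be vector-valued. In Facts~\ref{fact:hermite} and~\ref{fact:div} they are smooth, with all derivatives growing at most exponentially. The first two facts are standard; see~\cite{BGL14,Nualart06}.

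\begin{fact}[Hermite calculus]\label{fact:hermite}
Let $\Div V=\sum_i(x_iV_i-\partial_iV_i)$ and $\cL=\Div\nabla$. Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $j$. Then $\Pi_j\cL=j\Pi_j$, and
\[
\E_\gamma\inner{\cL h,h'}=\E_\gamma\inner{\nabla h,\nabla h'},\qquad\nabla^j\cL=(\cL+j)\nabla^j,\qquad\|\nabla^ah\|_2^2=a!\sum_j\binom ja\|\Pi_jh\|_2^2 .
\]
Polynomials are dense in $L^q(\gamma)$ for $1\le q<\infty$.
\end{fact}

\begin{fact}[Hypercontractivity and concentration]\label{fact:conc}
For $q\ge2$, $\|\Pi_jh\|_q\le(q-1)^{j/2}\|h\|_2$. If a real function $\varphi$ is $\Lambda$-Lipschitz, then $\E_\gamma e^{t(\varphi-\E_\gamma\varphi)}\le e^{t^2\Lambda^2/2}$ for all real $t$.
\end{fact}

\begin{fact}[Divergence bounds; {\cite[Sections 1.3 and 1.5]{Nualart06}}]\label{fact:div}
We have $\|\Div V\|_2\le\|V\|_2+\|\nabla V\|_2$ and, by Meyer's inequalities, $\|\Div V\|_4\le C(\|V\|_4+\|\nabla V\|_4)$.
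\end{fact}

The vector-valued forms follow from the scalar ones. For hypercontractivity use Minkowski's inequality. For Fact~\ref{fact:div}, take the inner product with an independent standard Gaussian vector and average.

\begin{fact}[Crouzeix~\cite{Crouzeix07}]\label{fact:crouzeix}
Let $A$ be an operator on a finite-dimensional complex Hilbert space, with numerical range $W=\{\inner{Ax,x}:\|x\|=1\}$. For every polynomial $\psi$, and hence every entire function, the operator norm of $\psi(A)$ is at most $12\sup_W|\psi|$.
\end{fact}

\begin{fact}[Additive Gaussian noise; {\cite[Section 2]{KWB19}}]\label{fact:additive}
Let $\nu$ be the law of $\mu+x$, where $x\sim\gamma$ is independent of a random vector $\mu$ with finite moments. Let $\mu'$ be an independent copy of $\mu$. Then
\[
\Big\|\frac{d\nu}{d\gamma}\Big\|_2^2=\E\,e^{\inner{\mu,\mu'}},\qquad\Adv_T(\nu)^2=\sum_{1\le j\le T}\frac{\E\inner{\mu,\mu'}^j}{j!}.
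\]
\end{fact}

\section{Conclusions and future directions}\label{sec:conclusion}

We have shown that, against a Gaussian null, a low-degree bound rules out thresholding any polynomial of polynomially smaller degree. For very sparse spikes we also found the exact order of the trade-off between samples and width in Sparse PCA.

The exponent $6$ in Theorem~\ref{thm:transfer} is unlikely to be the truth, although Theorem~\ref{thm:moments} shows that it cannot be below $2$. The example behind that lower bound is a discrete measure. For alternatives that contain Gaussian noise of constant variance, a nearly linear loss may be possible, as Theorem~\ref{thm:spca} suggests.

The main limitation is the Gaussian null. Ma and Wigderson's lower bound also covers Bernoulli noise, and Planted Clique lives on the Boolean cube. Lemma~\ref{lem:dominant} has no direct analogue there, since a nonzero polynomial can vanish on half of the cube. An extension would need a way to handle many widely separated scales of $f$ at once.

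Finally, it would be interesting to treat a matrix inequality $M(X)\succeq0$, where $M$ has low-degree entries and exponentially large dimension, with no margin assumed. For noisy alternatives, such a result would cover spectral algorithms and threshold tests together.

\begin{thebibliography}{DGJSV10}
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. FOCS 2025. arXiv:2505.17360.
\bibitem[BR13]{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
\bibitem[Cro07]{Crouzeix07} M.~Crouzeix. Numerical range and functional calculus in Hilbert space. \emph{J. Funct. Anal.} 244, 2007.
\bibitem[Dav87]{Davies87} E.~B.~Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
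\bibitem[DGJSV10]{DGJSV10} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola. Bounded independence fools halfspaces. \emph{SIAM J. Comput.} 39, 2010.
\bibitem[DKLP25]{DKLP25} I.~Diakonikolas, D.~M.~Kane, S.~Liu and T.~Pittas. PTF testing lower bounds for non-Gaussian component analysis. FOCS 2025.
\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~M.~Kane and J.~Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
\bibitem[DKWB19]{DKWB19} Y.~Ding, D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
\bibitem[HKK$^+$26]{HKK26} J.-T.~Hsieh, D.~M.~Kane, P.~K.~Kothari, J.~Li, S.~Mohanty and S.~Tiegel. Rigorous implications of the low-degree heuristic. STOC 2026. arXiv:2601.05850.
\bibitem[Hop18]{Hop18} S.~B.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
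\bibitem[Kan11]{Kane11} D.~M.~Kane. $k$-independent Gaussians fool polynomial threshold functions. CCC 2011.
\bibitem[Kan13]{Kane13} D.~M.~Kane. The correct exponent for the Gotsman--Linial conjecture. CCC 2013.
\bibitem[KM22]{KM22} Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC 2022.
\bibitem[KWB19]{KWB19} D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Mao26]{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem[MW15]{MW15} T.~Ma and A.~Wigderson. Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370.
\bibitem[Nua06]{Nualart06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.
\bibitem[OST20]{OST20} R.~O'Donnell, R.~Servedio and L.-Y.~Tan. Fooling Gaussian PTFs via local hyperconcentration. STOC 2020.
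\bibitem[PR20]{PR20} A.~Potechin and G.~Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.
\bibitem[Wei25]{Wein25} A.~S.~Wein. Computational complexity of statistics: new insights from low-degree polynomials. Survey, 2025.
\end{thebibliography}

\end{document}
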